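\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zone}{\{0,1\}}
\newcommand{\ket}[1]{\left|#1\right\rangle}

\title{A Short Proof of the Optimal Quantum-Classical\\ Separations for Exact Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\D(\Cc)$, $\R(\Cc)$ and $\Q(\Cc)$ be the numbers of deterministic, randomized and quantum membership queries needed to learn a concept class $\Cc\subseteq\zone^N$ exactly. Arunachalam, Gilani and Mande recently found classes of unbounded quantum query complexity with
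\[
\R(\Cc)=\Omega\!\left(\frac{\Q(\Cc)^3\log N}{\log \Q(\Cc)}\right)
\qquad\text{and}\qquad
\D(\Cc')=\Omega\!\left(\Q(\Cc')^3\log N\right),
\]
which is best possible. The randomized bound is the difficult one, and we give a simpler proof of it. We choose the class at random, so that one birthday bound and one union bound take the place of the original polynomial construction, limited-independence lemma and chain of hybrids. We also obtain both separations for every domain size $N$ above a fixed polynomial in the quantum query complexity, with quantum learners that never err.
\end{abstract}

\setcounter{tocdepth}{2}
{\footnotesize\tableofcontents}

\section{Introduction}

In Angluin's model of exact learning~\cite{Ang88}, a learner knows a \emph{concept class} $\Cc$ of Boolean functions on a domain of size $N$, and must name an unknown target $c\in\Cc$. A classical \emph{membership query} reveals one value $c(x)$. A quantum one applies the map $\ket{x,v}\mapsto\ket{x,v\oplus c(x)}$. The least worst-case number of queries is written $\D(\Cc)$ for deterministic learners, $\R(\Cc)$ for randomized learners and $\Q(\Cc)$ for quantum learners. The last two may err with probability $1/3$ on each target. The basic problem about these measures is the following.

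\begin{center}
\fbox{\emph{How many classical queries can be needed for a class that is learnable with $t$ quantum queries?}}
\end{center}

The upper bounds are due to Servedio and Gortler in the deterministic case, and to Arunachalam, Chakraborty, Lee, Paraashar and de Wolf in the randomized case.

\begin{theorem}[\cite{SG04,ACLPW21}]\label{thm:upper}
Every class $\Cc\subseteq\zone^N$ satisfies $\D(\Cc)=O(\Q(\Cc)^3\log N)$ and $\R(\Cc)=O(\Q(\Cc)^3\log N/\log\Q(\Cc))$.
\end{theorem}

At{\i}c{\i} and Servedio~\cite{AS05} asked whether $O(\Q(\Cc)^2+\Q(\Cc)\log N)$ classical queries always suffice. Arunachalam, Gilani and Mande showed that they do not, and that in fact neither bound in Theorem~\ref{thm:upper} can be improved.

\begin{theorem}[{\cite[Theorems 1.4 and 1.5]{AGM26}}]\label{thm:agm}
There are classes $\Cc\subseteq\zone^N$ with $\Q(\Cc)=\omega(1)$ and $\D(\Cc)=\Omega(\Q(\Cc)^3\log N)$. There are also classes with $\Q(\Cc)=\omega(1)$ and $\R(\Cc)=\Omega(\Q(\Cc)^3\log N/\log\Q(\Cc))$.
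\end{theorem}

\paragraph{Main result}
We give a short proof of Theorem~\ref{thm:agm}, in the following two-parameter form. Logarithms are to base $2$, and all implied constants are absolute.

\begin{theorem}\label{thm:det}
For all integers $t\ge6$ and $n\ge\log t$, there is a class $\Cc\subseteq\zone^N$ with $n\le\log N\le4n$, $\Q(\Cc)=\Theta(t)$ and $\D(\Cc)\ge t^3n/2$.
\end{theorem}

\begin{theorem}\label{thm:rand}
For all integers $t\ge6$ and $n\ge\log t$, there is a class $\Cc\subseteq\zone^N$ with $n\le\log N\le17n$, $\Q(\Cc)=\Theta(t)$ and $\R(\Cc)\ge t^3n/(12\log t)$.
\end{theorem}

Letting $t\to\infty$ gives Theorem~\ref{thm:agm}. The classes of~\cite{AGM26} have $\log N=\Theta(\Q)$ in the deterministic case and $\log N=\Theta(\log\Q)$ in the randomized case. Here any $N\ge(2t)^{17}$ can be reached, by taking $n=\lfloor(\log N)/17\rfloor$ and padding every concept with zeros.

\subsection{Deterministic separation}

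Both constructions use a gadget from~\cite{AGM26}. Fix a set $U$ of addresses. For an address $s\in U$ and a \emph{message} $a=(a_1,\ldots,a_t)\in(\F_2^n)^t$, put
\begin{equation}\label{eq:sheet}
\sigma_{s,a}(u,i,z)=\one[u=s]\cdot\langle a_i,z\rangle,
\qquad (u,i,z)\in U\times[t]\times\F_2^n.
\end{equation}
We say that the point $(u,i,z)$ lies in \emph{row} $i$ of \emph{sheet} $u$. A quantum learner who knows $s$ can read the message with one query per row.

For Theorem~\ref{thm:det} we take $t^2$ sheets. Quantum search finds the nonzero one, whereas a deterministic learner needs $\Omega(tn)$ queries to dismiss each sheet. This is the argument of~\cite{AGM26}, which was already short. We only replace their bilinear forms by~\eqref{eq:sheet}, so that $n$ becomes a free parameter.

\subsection{Randomized separation}

\subsubsection{High-level overview}

As in~\cite{AGM26}, we now use too many sheets to search, and supply the address $s$ as a hidden slope. For a prime $p$ and a set $B\subseteq\F_p$ of density about $1/t^2$, the concept also contains the function
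\[
(x,y)\longmapsto\one[y-sx\in B],\qquad (x,y)\in\F_p^2,
\]
whose ones form a sparse union of lines of slope $s$. Amplified Fourier sampling finds $s$ with $O(t)$ queries, for \emph{every} such $B$. On the other hand, if $s$ and $B$ are uniformly random, then a classical learner is unlikely to hit one of the lines twice or to hit sheet $s$. It therefore sees only about one $1$ in every $t^2$ queries.

The obstacle is that a quantum learner must identify $B$ too, and a random $B$ has far more bits than a sheet can hold. Our solution is not to describe $B$ on the sheet at all. We fix a public table that assigns a pair $(s_a,B_a)$ to each message $a$, and the class has one concept for each entry of the table. The message then identifies the concept.

We fill the table with independent random pairs. For any one decision tree, most concepts then produce few ones, except with probability $2^{-|\Cc|}$. This event depends only on the part of the tree that is reached with few ones, which has at most $\sqrt{|\Cc|}$ internal nodes. So a union bound handles all trees at once. The same part has at most $\sqrt{|\Cc|}$ leaves, so it cannot tell those concepts apart.

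\subsubsection{Comparison with earlier work}

The only earlier proof of Theorem~\ref{thm:agm} that we know is the one in~\cite{AGM26}. There the lines are labelled by truncated values of a polynomial over $\F_{t^6}$, each label is hidden in its own search problem, and the sheet holds the coefficients. Four algebraic facts are proved about this construction. The lower bound then passes through three hybrids, and its central step is an inductive lemma showing that $t$-wise independence fools adaptive equality queries. Since our set $B$ is uniformly random, we need neither the algebra nor that lemma, and a single coupling remains. The price is explicitness: their class is given by a formula, while our table is only shown to exist.

Several ingredients are borrowed. The plan of using a hidden slope as the address of a Hadamard-encoded sheet is from~\cite{AGM26}, and cheat sheets were introduced by Aaronson, Ben-David and Kothari~\cite{ABK16}. Our function on the plane is a Boolean version of the hidden linear structure problem of de Beaudrap, Cleve and Watrous~\cite{BCW02}. The Fourier calculation and the birthday bound below are adapted from~\cite{BCW02,AGM26}. Counting leaves with few ones appears in the warm-up of~\cite[Section 2.1]{AGM26}, where it gives a weaker separation and is related to work of Yun~\cite{Yun15}. Fooling a small family of tests with a random sample is a classical device, familiar from Newman's theorem~\cite{New91}. What we add is the observation that the leaf count also makes the family of tests small enough for that device to apply.

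\section{Optimal quantum-randomized separation}

\subsection{The concept class}

Fix integers $t\ge6$ and $n\ge\log t$, and set
\[
M=2^{tn},\qquad k=\left\lfloor\frac{tn}{6\log t}\right\rfloor\ge1,\qquad T=kt^2.
\]
The class will have $M$ concepts, and we will show that $T$ classical queries usually find fewer than $k$ ones. By Bertrand's postulate there is a prime $p$ with $32T^2\le p\le64T^2$. Let $b=\lfloor p/(32t^2)\rfloor\ge1$ and $\delta=b/p$, so that
\begin{equation}\label{eq:delta}
\frac1{64t^2}\le\delta\le\frac1{32t^2}.
\end{equation}

\begin{defi}\label{def:class}
A \emph{key} is a pair $(s,B)$ with $s\in\F_p$, $B\subseteq\F_p$ and $|B|=b$. For a key $(s,B)$ and a message $a\in(\F_2^n)^t$, define $c_{s,B,a}$ on the disjoint union of the \emph{plane} $\F_p^2$ and the \emph{sheets} $\F_p\times[t]\times\F_2^n$ by
\[
c_{s,B,a}(x,y)=\one[y-sx\in B],
\qquad
c_{s,B,a}(u,i,z)=\one[u=s]\cdot\langle a_i,z\rangle.
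\]
A \emph{table} $\tau$ assigns a key $(s_a,B_a)$ to each message $a$. Its concept class is
\[
\Cc_\tau=\{c_{s_a,B_a,a}: a\in(\F_2^n)^t\}.
\]
\end{defi}

The sum of all the sheets of a concept is $(i,z)\mapsto\langle a_i,z\rangle$, which determines $a$. Hence $|\Cc_\tau|=M$. The domain has size $N=p^2+pt2^n$. Since $t,n\le2^n$, we have $8T\le t^3n\le2^{4n}$ and so $p\le2^{8n}$. Therefore
\begin{equation}\label{eq:N}
n\le\log N\le17n.
\end{equation}

\subsubsection{Useful facts}

We use three standard results on quantum queries, all of which are also used in~\cite{AGM26}.

\begin{fact}[Bernstein and Vazirani~\cite{BV97}]\label{fact:bv}
One quantum query to $z\mapsto\langle v,z\rangle$ determines $v\in\F_2^n$ with certainty.
\end{fact}

\begin{fact}[{Amplitude amplification~\cite[Theorem 4 and Eq.~(8)]{BHMT02}}]\label{fact:aa}
Let $\mathcal A$ be a unitary circuit. Suppose that measuring $\mathcal A\ket0$ gives an outcome in a known set $G$ with a known probability $\eta>0$. Then $O(1/\sqrt\eta)$ uses of $\mathcal A$ and $\mathcal A^{-1}$ produce, with certainty, an outcome in $G$ that has nonzero amplitude in $\mathcal A\ket0$.
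\end{fact}

\begin{fact}[{\cite[Theorem 10]{SG04}}]\label{fact:size}
Every class $\Cc\subseteq\zone^N$ satisfies $\Q(\Cc)=\Omega(\log|\Cc|/\log N)$.
\end{fact}

\subsection{Quantum upper bound}

\begin{theorem}\label{thm:quantum}
For every table $\tau$, the class $\Cc_\tau$ can be learned without error using $O(t)$ quantum queries.
\end{theorem}

\begin{proof}
Let $c=c_{s,B,a}$ be the target and let $\omega=e^{2\pi\mathrm i/p}$. Prepare the uniform superposition over the plane, make one phase query, and apply the Fourier transform over $\F_p^2$. Substituting $y=sx+r$ shows that the amplitude of $(\alpha,\beta)$ is
\[
\frac1{p^2}\sum_{x,y}(-1)^{c(x,y)}\omega^{\alpha x+\beta y}
=\Bigl(\frac1p\sum_x\omega^{(\alpha+\beta s)x}\Bigr)
 \Bigl(\frac1p\sum_r(-1)^{\one[r\in B]}\omega^{\beta r}\Bigr).
\]
The first factor vanishes unless $\alpha+\beta s=0$. So every possible outcome other than $(0,0)$ has $\beta\ne0$ and reveals $s=-\alpha/\beta$. The amplitude of $(0,0)$ is $1-2\delta$. The other outcomes thus have total probability exactly $4\delta(1-\delta)$, which is $\Omega(1/t^2)$ by~\eqref{eq:delta}. By Fact~\ref{fact:aa}, we obtain $s$ with $O(t)$ queries. Applying Fact~\ref{fact:bv} to the $t$ rows of sheet $s$ gives $a$, and the table gives $B=B_a$.
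\end{proof}

\subsection{Randomized lower bound}

\begin{theorem}\label{thm:classical}
There is a table $\tau$ with $\R(\Cc_\tau)>T$.
\end{theorem}

By a \emph{tree} we mean a deterministic decision tree that makes exactly $T$ distinct queries on every path. Since $T\le N$, any deterministic learner with at most $T$ queries can be put in this form. Call a concept \emph{heavy} for a tree if the tree receives at least $k$ ones when run on it. We first consider one tree and one random key.

\begin{lemma}\label{lem:one}
Fix a tree and a message $a$. If $(s,B)$ is a uniformly random key, then $c_{s,B,a}$ is heavy with probability at most $1/16$.
\end{lemma}

\begin{proof}
Given $s$, the plane splits into $p$ lines of slope $s$. The concept is $1$ on a uniformly random set of $b$ of these lines and $0$ on the rest, and its sheets do not depend on $B$. We may therefore reveal $B$ on demand. Draw a uniformly random string $w\in\zone^p$ with $b$ ones, independently of $s$, and give the value $w_j$ to the $j$th distinct line that the tree touches. Call this the \emph{real run}.

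In the \emph{dry run}, we answer the $j$th query to the plane with $w_j$ and every query to a sheet with $0$. This run depends on $w$ alone. Call an element of $\F_p$ \emph{exposed} if it is the address of a sheet queried in the dry run, or the slope of a line through two points queried in the dry run. At most $T+\binom T2\le T^2$ elements are exposed. As $s$ is uniform and independent of $w$, it is exposed with probability at most $T^2/p\le1/32$.

If $s$ is not exposed, then each query of the dry run falls either on a new line of slope $s$ or on a zero sheet. By induction on the queries, the two runs coincide. The number of ones in the dry run is at most $w_1+\cdots+w_T$, whose expectation is $T\delta\le k/32$. By Markov's inequality, it reaches $k$ with probability at most $1/32$. Adding the two probabilities gives $1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
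Identify each node of a tree with the string of answers leading to it, and call the node \emph{light} if this string has fewer than $k$ ones. The number of strings of length $T$ with at most $k$ ones is
\[
\sum_{j=0}^k\binom Tj\le\Bigl(\frac{eT}k\Bigr)^k=(et^2)^k\le t^{3k}\le\sqrt M.
\]
So there are at most $\sqrt M$ light leaves. There are also at most $\sqrt M$ light internal nodes, because appending a $1$ and then padding with zeros maps them injectively to such strings.

\emph{Choosing the table.} Choose the $M$ keys independently and uniformly. By Lemma~\ref{lem:one} and independence, the probability that at least $M/2$ concepts of $\Cc_\tau$ are heavy for a given tree is at most
\[
\binom M{M/2}16^{-M/2}\le2^{-M}.
\]
Whether a concept is heavy depends only on the queries at the light internal nodes, since a run stays among light nodes until its $k$th one. By~\eqref{eq:N} and the inequality $17n<2^{3n}\le\sqrt M$, the number of ways to choose these queries is at most
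\[
N^{\sqrt M}\le2^{17n\sqrt M}<2^M.
\]
By the union bound, there is a table $\tau$ for which \emph{every} tree has fewer than $M/2$ heavy concepts in $\Cc_\tau$.

\emph{Counting correct outputs.} Fix this table. A concept that is not heavy ends at a light leaf, and the output at a leaf is correct for at most one concept. So every tree identifies fewer than $M/2+\sqrt M<2M/3$ concepts. If a randomized learner with $T$ queries succeeded with probability at least $2/3$ on each target, then some setting of its coins would give a tree that identifies at least $2M/3$ concepts. Hence $\R(\Cc_\tau)>T$.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Take $\Cc=\Cc_\tau$ with $\tau$ from Theorem~\ref{thm:classical}. Then $\R(\Cc)>kt^2\ge t^3n/(12\log t)$, and $N$ satisfies~\eqref{eq:N}. Theorem~\ref{thm:quantum} gives $\Q(\Cc)=O(t)$. Since $\log|\Cc|=tn$, Fact~\ref{fact:size} gives $\Q(\Cc)=\Omega(t)$.
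\end{proof}

\section{Optimal quantum-deterministic separation}

This section follows~\cite[Section 3]{AGM26}, with the sheets~\eqref{eq:sheet} in place of bilinear forms.

\subsection{The concept class}

Fix integers $t\ge6$ and $n\ge\log t$, and take $U=[t^2]$ in~\eqref{eq:sheet}. Let $\Cc'$ consist of the zero function and all functions $\sigma_{s,a}$ for which exactly $\lceil t/2\rceil$ of the vectors $a_1,\ldots,a_t$ are nonzero.

\subsection{Quantum upper bound}\label{sec:dq}

Each nonzero row is $1$ on half of its points. So each nonzero concept is $1$ on exactly a fraction $\lceil t/2\rceil/(2t^3)\ge1/(4t^2)$ of the domain. Apply Fact~\ref{fact:aa}, with this value of $\eta$, to the circuit that queries the uniform superposition, letting $G$ be the outcomes with answer bit $1$. This costs $O(t)$ queries and returns a point, which we query once more. If its value is $0$, the target is the zero function. Otherwise the point lies on sheet $s$, and Fact~\ref{fact:bv} recovers $a$ with $t$ further queries.

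\subsection{Deterministic lower bound}\label{sec:dd}

Suppose that a deterministic learner makes fewer than $t^3n/2$ queries on the zero function. Some sheet $s$ receives fewer than $tn/2$ of them. Then fewer than $t/2$ of its rows receive $n$ or more queries, so we can select $\lceil t/2\rceil$ rows that each receive fewer than $n$. For each selected row $i$, choose a nonzero $a_i\in\F_2^n$ orthogonal to every $z$ queried in that row. For the other rows put $a_i=0$. The concept $\sigma_{s,a}\in\Cc'$ is nonzero but vanishes at every queried point, so the learner confuses it with the zero function. Hence $\D(\Cc')\ge t^3n/2$.

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The domain of $\Cc'$ has size $N=t^32^n$, so $n\le\log N\le4n$. Sections~\ref{sec:dq} and~\ref{sec:dd} give $\Q(\Cc')=O(t)$ and $\D(\Cc')\ge t^3n/2$. Finally, $|\Cc'|\ge(2^n-1)^{t/2}\ge2^{tn/4}$, so Fact~\ref{fact:size} gives $\Q(\Cc')=\Omega(t)$.
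\end{proof}

\end{document}
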